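# Limits of Equivariant Manifold Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow model that is constrained by symmetry is useful only if it can still reach every symmetric target. The universality theorem of Katsman et al. addresses this on closed manifolds: the flow of an explicit potential converges to the target in Kullback–Leibler divergence, and its trajectories converge to an equivariant diffeomorphism. The convergence of the maps is the delicate part. We give a short and complete proof, which uses one identity for the time-one heat kernel and one change of the time variable. We also correct the order of the arguments in the original dissipation formula.

## 1 Introduction

Equivariant manifold flows [10] model a symmetric density by moving a symmetric prior along the gradient of an invariant potential. The main theorem about these models, [10, Theorem 4], concerns a target $\pi$ on a closed manifold and a density $\rho_t$ carried by the flow $F_t$ of $\nabla g_t$, where

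$$g_t=\log(\pi/\rho_t).$$

It gives a formula for the decrease of the Kullback–Leibler (KL) divergence, asserts that the divergence tends to zero, and identifies $\lim_{t\to\infty}F_t$ as a diffeomorphism taking $\rho_0$ to $\pi$.

The ratio $\rho_t/\pi$ solves a heat equation, so it is natural to expand it in eigenfunctions. This is the approach of [10], which obtains $L^2$ convergence of the densities for uniform $\pi$ and treats other targets by analogy. Three tasks remain before that argument yields the diffeomorphism:

1. The $L^2$ decay must be upgraded to uniform decay of all derivatives, usually by elliptic estimates and Sobolev embedding.
2. The derivatives of $F_t$ must be shown to converge, usually by differentiating the flow equation to each order and applying Grönwall's inequality inductively.
3. The limit must be shown to be invertible, since a smooth limit of diffeomorphisms can be degenerate.

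Our proof needs neither the expansion nor these three arguments. Its contributions are the following:

- We obtain the decay of $\rho_t/\pi-1$ and of all its derivatives from a single integral identity, for every target at once.
- We substitute $s=t/(1+t)$, which turns the limit map into the time-one map of a smooth vector field. It is then a diffeomorphism by the basic theorem on flows. We never estimate $F_t$, its derivatives, or its inverse.
- We show that the dissipation formula printed in [10] belongs to $D_{KL}(\pi\|\rho_t)$ and is false for $D_{KL}(\rho_t\|\pi)$. We prove the correct formula, and exponential convergence, for both.

## 2 Related Work

**Transport along heat flows.** The flow $F_t$ predates [10]. It appears in Otto and Villani [16], and the inverse of its limit is the transport map of Kim and Milman [11]. The closest earlier results on the limit are those of Avinyó, Solà-Morales and València [1] and Carrillo and Lisini [3], who construct maps with prescribed Jacobian on Euclidean domains from heat and Fokker–Planck flows. On manifolds, Fathi, Mikulincer and Shenfeld [7] use Bismut formulas, and López-Rivera [13] uses iterated $\Gamma$-calculus, to obtain explicit Lipschitz bounds under curvature hypotheses. We assume nothing about curvature and obtain no explicit Lipschitz bound.

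**Equivariant flows.** The passage from invariant potentials to equivariant flows comes from Köhler, Klein and Noé [9] and, on manifolds, from [10]. We reprove the few lines we need. Moser's method [15] is a quick way to produce *some* diffeomorphism between two densities, and Bose et al. [2] give an equivariant version. That method follows a different path of densities, so it does not establish the assertions about $g_t$ and $F_t$.

**Contraction and changes of time.** Our two devices have precedents. Subtracting a lower bound from a positive kernel is Doeblin's argument for Markov chains [14, Chapter 16]. Upgrading a contraction in oscillation to smooth convergence is also familiar in geometric flows; see [4] for a recent instance. For a Gaussian reference measure, the heat-flow map is known to agree with the finite-time Föllmer map [17], and compactified flow maps are used for a different infinite-time transport in [6]. The entropy computations are classical [5]. Our contribution is to combine these devices so that no analysis of the flow maps is needed.

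## 3 Background

This section fixes notation and states the two textbook results, (F) and (H), on which the proof rests.

### 3.1 Riemannian Geometry

Let $(\mathcal M,h)$ be a closed connected Riemannian manifold with volume measure $dx$. A *density* is a smooth, strictly positive function of integral one. Section 5 discusses these conventions. Fix a density $\pi$ and put

$$d\mu=\pi\,dx,\qquad Lu=\pi^{-1}\,\nabla\cdot(\pi\nabla u).$$

The divergence theorem gives, for smooth $u$ and $v$,

$$\int v\,Lu\,d\mu=-\int h(\nabla v,\nabla u)\,d\mu. \tag{1}$$

We write $D_{KL}(\rho\|\sigma)=\int\rho\log(\rho/\sigma)\,dx$, which is nonnegative by Jensen's inequality.

A smooth function $a$ on $[0,\infty)\times\mathcal M$ *decays at rate* $\delta>0$ if

$$\|\partial_t^jDa_t\|_\infty=O(e^{-\delta t})\qquad(t\to\infty)$$

for every $j\ge0$ and every product $D=V_1\cdots V_k$ of $k\ge0$ smooth vector fields on $\mathcal M$. The implied constant may depend on $j$ and $D$.

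### 3.2 Flows on Manifolds

Write $JF=|\det_h dF|$. A diffeomorphism $F$ *takes* $\rho$ to $\sigma$ if $(\sigma\circ F)\,JF=\rho$. For a group $G$ of isometries, a function $u$ is *invariant* if $u\circ\gamma=u$ for all $\gamma\in G$. A map $F$ is *equivariant* if it commutes with all $\gamma\in G$.

> **(F)** [12, Chapters 9 and 16]. Let $X_t$, $t\ge0$, be a smooth time-dependent vector field on $\mathcal M$. For each $x$, the problem $\dot u=X_t(u)$, $u(0)=x$, has a unique solution $u(t)=F_t(x)$ on $[0,\infty)$. It is smooth in $(t,x)$, each $F_t$ is a diffeomorphism, and $\partial_tJF_t=((\nabla\cdot X_t)\circ F_t)\,JF_t$.

For a smooth family $\rho_t$, the product rule gives

$$\partial_t\big[(\rho_t\circ F_t)\,JF_t\big]=\big[(\partial_t\rho_t+\nabla\cdot(\rho_tX_t))\circ F_t\big]\,JF_t .$$

Thus $F_t$ takes $\rho_0$ to $\rho_t$ for all $t$ if and only if

$$\partial_t\rho_t+\nabla\cdot(\rho_tX_t)=0. \tag{2}$$

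### 3.3 The Heat Kernel

> **(H)** [8, Chapters 7 and 8]. For each smooth initial value, the equation $\partial_tu=Lu$ has a unique smooth solution on $[0,\infty)\times\mathcal M$. For each $\tau>0$ there is a smooth, strictly positive function $p_\tau$ on $\mathcal M\times\mathcal M$ such that every solution satisfies
> $$u_{t+\tau}(x)=\int p_\tau(x,y)\,u_t(y)\,d\mu(y)\qquad(t\ge0).$$

Taking $u\equiv1$ shows that $\int p_\tau(x,y)\,d\mu(y)=1$.

This is the basic solvability theorem for the heat equation, and it includes no long-time estimate. A smooth positive kernel also exists on $\mathbb R^n$, for example, where solutions need not converge exponentially.

## 4 Limiting Diffeomorphisms from Positive Kernels

The argument consists of three implications:

1. **Positive kernel $\Rightarrow$ decay (Theorem 1).** A solution of the heat equation with mean zero decays together with all its derivatives.
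2. **Decay $\Rightarrow$ limiting diffeomorphism (Theorem 2).** The entire flow of a decaying potential can be run smoothly in unit time.
3. **Theorems 1 and 2 $\Rightarrow$ universality (Theorem 3).** The first applies to $\rho_t/\pi-1$, and the second then applies to $g_t$.

The proofs are given in full in Appendix A.

### 4.1 Decay from the Time-One Kernel

Set $\delta=\min p_1$, which is positive by compactness and depends only on $(\mathcal M,h,\pi)$.

**Theorem 1.** *If $w$ is a smooth solution of $\partial_tw=Lw$ with $\int w_0\,d\mu=0$, then $w$ decays at rate $\delta$.*

The mean-zero condition lets us subtract $\delta$ from the kernel, which makes each unit time step a contraction. Derivatives fall on the kernel and cost only a constant factor.

### 4.2 Running an Infinite Flow in Unit Time

The next statement applies to any decaying potential.

**Theorem 2.** *Let $g$ decay at a positive rate, and let $F_t$ be the flow of $\nabla g_t$. With $t=s/(1-s)$, define*

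$$\Phi_s=\begin{cases}(1+t)^2\,g_t,&0\le s<1,\\ 0,&s\ge1.\end{cases} \tag{3}$$

*Then $\Phi$ is smooth on $[0,\infty)\times\mathcal M$, and the flow $E_s$ of $\nabla\Phi_s$ satisfies $F_t=E_{t/(1+t)}$. In particular, $F_t$ converges in $C^\infty$ to the diffeomorphism $E_1$.*

Existence, smoothness and invertibility of the limit therefore all come from one application of (F).

### 4.3 Universality of Invariant Potentials

We can now state [10, Theorem 4], with its dissipation formula corrected and with the equivariance asserted in its proof.

**Theorem 3.** *Let $\rho_0$ and $\pi$ be densities on $\mathcal M$. There is exactly one smooth family of densities $(\rho_t)_{t\ge0}$ starting at $\rho_0$ such that the flow $F_t$ of $\nabla g_t$, where $g_t=\log(\pi/\rho_t)$, takes $\rho_0$ to $\rho_t$. It has the following properties.*

*(a) The two divergences satisfy*

$$\frac{d}{dt}D_{KL}(\pi\|\rho_t)=-\int\rho_te^{g_t}\|\nabla g_t\|^2dx=-\int\pi\|\nabla g_t\|^2dx, \tag{4}$$

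$$\frac{d}{dt}D_{KL}(\rho_t\|\pi)=-\int\rho_t\|\nabla g_t\|^2dx. \tag{5}$$

*(b) Both divergences are $O(e^{-2\delta t})$.*

*(c) The maps $F_t$ converge in $C^\infty$ to a diffeomorphism $F_\infty$ that takes $\rho_0$ to $\pi$.*

*(d) If $\rho_0$ and $\pi$ are invariant under a group of isometries, then every $\rho_t$ and $g_t$ is invariant, and $F_t$ is equivariant for $0\le t\le\infty$.*

In case (d), the potential (3) is invariant too. So $F_\infty$ is itself an equivariant manifold flow, generated on $[0,1]$ by a smooth invariant potential.

## 5 Examples and Scope

We compare Theorem 3 with the printed statement in [10] and check that our conventions lose no generality.

### 5.1 The Order of the Arguments Matters

In [10], the right side of (4) is given as the derivative of $D_{KL}(\rho_t\|\pi)$. To see that this fails, take the unit circle with $\pi$ uniform and $\rho_0=(1+a\cos\theta)\,\pi$, where $0<a<1$. Averaging the integrand over antipodal points gives

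$$\int(\pi-\rho_0)\|\nabla g_0\|^2dx=-\int\frac{a^3\cos\theta\,\sin^2\theta}{(1+a\cos\theta)^2}\,d\mu=\int\frac{2a^4\cos^2\theta\,\sin^2\theta}{(1-a^2\cos^2\theta)^2}\,d\mu>0.$$

The right sides of (4) and (5) therefore differ. The conclusion $D_{KL}(\rho_t\|\pi)\to0$ drawn in [10] remains true, by (b).

### 5.2 Disconnected Manifolds

A flow cannot move mass between components. Convergence on a disconnected closed manifold thus requires $\rho_0$ and $\pi$ to give each component the same mass.

This condition is also sufficient. On each of the finitely many components, divide both densities by their common mass, which leaves $g_t$ unchanged, and apply Theorem 3. Take $\delta$ to be the smallest of the resulting rates. The proof of (d) rests on uniqueness, so it also covers isometries that permute the components.

### 5.3 The Initial Density

The hypotheses on $\rho_0$ are implicit in [10]. The potential $g_0=\log(\pi/\rho_0)$ is a smooth real-valued function exactly when $\rho_0$ is smooth and positive. The conclusion forces the same condition: if a smooth diffeomorphism $F$ takes $\rho_0$ to $\pi$, then $\rho_0=(\pi\circ F)\,JF$ is smooth and positive.

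## 6 Conclusion

The universality theorem for equivariant manifold flows follows from two observations. The time-one heat kernel contracts functions of mean zero and absorbs their derivatives. A potential that decays exponentially stays smooth when the time axis is compressed to a unit interval.

**Further considerations.** The rate $\delta$ is not claimed to be optimal. Compactness is needed for $\delta>0$, so open manifolds require further hypotheses. Like the original theorem, ours concerns exact potentials and does not address the training of a network that approximates them.

# Appendix

## A Proofs of the Theorems

### A.1 Proof of Theorem 1

*Claim: a smooth solution $w$ of $\partial_tw=Lw$ with $\int w_0\,d\mu=0$ decays at rate $\delta=\min p_1$.*

*Proof.* By (1) with $v=1$, we have $\int w_t\,d\mu=0$ for all $t$. Hence (H) gives

$$w_{t+1}(x)=\int\big(p_1(x,y)-\delta\big)\,w_t(y)\,d\mu(y). \tag{6}$$

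The kernel $p_1-\delta$ is nonnegative, and its integral in $y$ is $1-\delta\le e^{-\delta}$. Thus $\|w_{t+1}\|_\infty\le e^{-\delta}\|w_t\|_\infty$. Since $w$ is bounded on $[0,1]\times\mathcal M$, iteration gives $\|w_t\|_\infty=O(e^{-\delta t})$.

The equation gives $\partial_t^jDw=DL^jw$. Applying $DL^j$ to (6) in the variable $x$, we get

$$\|\partial_t^jDw_{t+1}\|_\infty\le\max_{\mathcal M\times\mathcal M}\big|(DL^j)_x(p_1-\delta)\big|\cdot\|w_t\|_\infty=O(e^{-\delta t}).\qquad\blacksquare$$

### A.2 Proof of Theorem 2

*Claim: if $g$ decays at a positive rate, then the potential (3) is smooth, its flow satisfies $F_t=E_{t/(1+t)}$, and $F_t\to E_1$ in $C^\infty$.*

*Proof.* For $s<1$ we have $dt/ds=(1+t)^2$, so

$$\partial_s^jD\Phi_s=\big((1+t)^2\partial_t\big)^j\big((1+t)^2Dg_t\big).$$

This is a finite sum of terms $q(t)\,\partial_t^iDg_t$ with $q$ a polynomial, so it tends to zero uniformly as $s\uparrow1$. In local coordinates, every partial derivative of $\Phi$ on $\{s<1\}$ therefore extends continuously by zero to $\{s\ge1\}$. At $s=1$ each extension has zero spatial derivatives, and it has zero $s$-derivative by the mean value theorem. By induction on the order, these extensions are the partial derivatives of $\Phi$ everywhere. So $\Phi$ is smooth.

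By (F), the field $\nabla\Phi_s$ has a smooth flow of diffeomorphisms $E_s$, $s\ge0$. For $s<1$, the curve $s\mapsto F_{t(s)}(x)$ starts at $x$ and has velocity $(1+t)^2\nabla g_t=\nabla\Phi_s$. By uniqueness it equals $E_s(x)$. Since $E$ is smooth on $[0,1]\times\mathcal M$, it follows that $F_t=E_{t/(1+t)}\to E_1$ in $C^\infty$. $\blacksquare$

### A.3 Proof of Theorem 3

*Claim: the family $\rho_t$ carried by the flow of $\nabla\log(\pi/\rho_t)$ exists, is unique, and satisfies (a)–(d).*

*Proof.* **1) Existence, uniqueness and decay.** Write $f_t=\rho_t/\pi$, so that $g_t=-\log f_t$ and $\rho_t\nabla g_t=-\pi\nabla f_t$. Condition (2) with $X_t=\nabla g_t$ becomes

$$\partial_tf=Lf.$$

By (H), this has exactly one smooth solution with $f_0=\rho_0/\pi$. Each value of $f_t$ is an average of $f_0$, so $f_t\ge m:=\min f_0\in(0,1]$. By (1), $\int f_t\,d\mu=1$. Thus $\rho_t=f_t\pi$ is the unique family required.

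By Theorem 1, $w=f-1$ decays at rate $\delta$. So does $g=-\log f$. Indeed, $|g|\le|w|/m$, and every derivative of $g$ of positive order is a finite linear combination of terms $f^{-k}$ times a product of $k\ge1$ derivatives of $w$.

**2) The divergences.** We have $D_{KL}(\pi\|\rho_t)=-\int\log f_t\,d\mu$ and $D_{KL}(\rho_t\|\pi)=\int f_t\log f_t\,d\mu$. For smooth $\varphi:(0,\infty)\to\mathbb R$, identity (1) and $\nabla f_t=-f_t\nabla g_t$ give

$$\frac d{dt}\int\varphi(f_t)\,d\mu=\int\varphi'(f_t)\,Lf_t\,d\mu=-\int\varphi''(f_t)\,f_t^2\,\|\nabla g_t\|^2\,d\mu .$$

The choice $\varphi(r)=-\log r$ gives (4), since $\pi=\rho_te^{g_t}$. The choice $\varphi(r)=r\log r$ gives (5). This proves (a).

The two divergences are nonnegative, and their sum is $-\int w_tg_t\,d\mu=O(e^{-2\delta t})$. This proves (b).

**3) The limit map.** Since $g$ decays, Theorem 2 shows that $F_t$ converges in $C^\infty$ to a diffeomorphism $F_\infty$. Also $\rho_t\to\pi$ uniformly. Letting $t\to\infty$ in $(\rho_t\circ F_t)\,JF_t=\rho_0$ gives $(\pi\circ F_\infty)\,JF_\infty=\rho_0$. This proves (c).

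**4) Symmetry.** Let $\gamma$ be an isometry preserving $\rho_0$ and $\pi$. The operator $L$ is defined by $h$ and $\pi$ alone, so $f_t\circ\gamma$ solves the same initial value problem as $f_t$. Uniqueness in (H) gives $f_t\circ\gamma=f_t$. Hence $\rho_t$ and $g_t$ are invariant.

For $v\in T_x\mathcal M$ we then have

$$h\big(\nabla g_t(\gamma x),\,d\gamma\,v\big)=d(g_t\circ\gamma)(v)=dg_t(v)=h\big(d\gamma\,\nabla g_t(x),\,d\gamma\,v\big),$$

so $\nabla g_t(\gamma x)=d\gamma\,\nabla g_t(x)$. Consequently $\gamma(F_t(x))$ and $F_t(\gamma x)$ are both integral curves of $\nabla g_t$ starting at $\gamma x$. They agree by (F), and so do their limits as $t\to\infty$. This proves (d). $\blacksquare$
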